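# Latent input sets a sharp limit on the power-law response of a critical neural population in the rate limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responses to transient perturbations have been proposed as a test of intrinsic criticality that is unaffected by latent input. The supporting scaling theory diverges when the network and its input are both critical. We analyze this doubly critical regime for the three-dimensional lattice model of Crosser and Brinkman, in the limit where spikes are replaced by their rates and all nonlinearities are kept. For critical $\phi^4$ or Gaussian input of strength $\sigma\le1$, matching upper and lower bounds show that the power-law response of the critical network lasts for a time of order $\sigma^{-4/5}$ and then turns exponential. For Gaussian input the covariance is of order $\sigma^{2/5}(t+\sigma^{-4/5})^{-1/2}$. We also obtain the crossover to subcritical networks and inputs. The bounds hold for spiking neurons up to an additive error that vanishes, uniformly in time, in the rate limit. Finally, for critical Gaussian input and an equilibration time of at most $t^{3/2}$, no retuning of the spiking network produces the proposed Ising collapse.

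---

Heavy-tailed neural activity is often read as evidence that a circuit is close to a phase transition [1]. Unobserved common input can produce similar statistics [2,3], and in some models exactly the same spike trains in law [4]. Crosser and Brinkman [5], building on Ref. [6], proposed to resolve this ambiguity by perturbing the circuit. They argue that the trial-averaged response of an intrinsically critical network is heavy-tailed whatever the state of its input. Their calculation of the covariance diverges when both network and input are critical, and they leave that case open.

Several lines of work bear on the question. Power counting predicts when random fields and correlated disorder destabilize a critical point [7,8], and nonreciprocally coupled critical fields have been studied perturbatively [9]. Additive noise is known to destroy a scalar pitchfork bifurcation [10], and exponential synchronization by noise has been proved for stochastic partial differential equations on bounded domains [11]. We know of no result that gives the rate at a bifurcation in infinite volume, with forcing that is itself critical.

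In this work we determine how long the response remains independent of the input in the rate limit of the model, and what happens afterwards. The same time scale removes the divergence of the covariance.

*Model.—* We use the model of Ref. [5] on $\mathbb Z^3$, with adjacency matrix $w$:

$$dV_i=(-V_i+\mathcal E+x_i)\,dt+\frac JM\sum_j(w_{ij}-\delta_{ij})\,dn_j,\tag{1}$$

$$dx_i=\Big[-gx_i^3+\sum_j(w_{ij}-r\delta_{ij})x_j\Big]dt+\sqrt2\,\sigma\,dB_i.\tag{2}$$

Neuron $i$ spikes at rate $M\phi(V_i)$, where $\phi(V)=(1+e^{-V})^{-1}$. The $B_i$ are independent Brownian motions. Time is measured in membrane time constants, so $M$ is the $\tau$ of Ref. [5], and our $\sigma^2$ is their $\sigma^2/\tau$. The input is in equilibrium, and $r_c$ denotes its true critical point (see the End Matter).

The *rate limit* $M\to\infty$ replaces $dn_j/M$ by $\phi(V_j)\,dt$. Without input, it has the critical line $\mathcal E=-5J/2$ and the critical coupling $J_c=4/5$. On that line,

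$$\dot V=\kappa\big[\tfrac15\nabla^2f(V)-G(V)\big]-\epsilon V+x,\tag{3}$$

where $\nabla^2=w-6$, $\kappa=J/J_c$, $\epsilon=1-\kappa$, $f(v)=2\tanh(v/2)$ and $G(v)=v-f(v)$.

Let $V$ be the steady state. Let $V^\pm$ be the trajectories obtained by adding $\pm\Delta V$ to every potential at time zero. The response and the rate covariance are

$$R(t)=\mathbb E\big[\phi(V_0^+(t))-\phi(V_0^-(t))\big],\qquad C(t)=\operatorname{Cov}\big(\phi(V_0(0)),\phi(V_0(t))\big).$$

Except in Theorem 4, we fix $g\ge0$ and $\Delta V>0$ and assume

$$0<\sigma\le1,\qquad J_c/2\le J\le J_c,\qquad\mathcal E=-5J/2,\qquad r_c\le r\le r_c+1.\tag{4}$$

Positive constants $c,K$ depend only on $g$ and $\Delta V$ and may change from line to line. The symbol $\asymp$ denotes bounds in both directions with such constants.

*Scaling theory.—* The isolated systems have coherence times $\xi_{\rm spk}=1/\epsilon$ and $\xi_{\rm lat}=1/(r-r_c)$, which may be infinite. Define

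$$\frac1\xi=\frac1{\xi_{\rm spk}}+\sigma^2T^{3/2},\qquad T=\min\big(\xi_{\rm lat},\sigma^{-4/5}\big).\tag{5}$$

**Theorem 1 (response).** *In the rate limit, under (4), for all $t\ge0$,*

$$c\,(1+t)^{-1/2}e^{-Kt/\xi}\le R(t)\le K(1+t)^{-1/2}e^{-ct/\xi}.\tag{6}$$

*Moreover, $|R(t)-R^0(t)|\le K\xi^{-1/2}$, where $R^0$ is the response without input.*

At $J=J_c$ we have $R^0(t)\asymp(1+t)^{-1/2}$. The input independence proposed in Ref. [5] therefore holds for $1+t\ll\xi$ and fails for $t\gg\xi$. The window shrinks from order $\sigma^{-2}$ to order $\sigma^{-4/5}$ as the input becomes critical.

**Theorem 2 (covariance).** *In the rate limit, assume (4) and $r-r_c\ge2g\sigma^2$. Let $\xi_-=\min(\xi,\xi_{\rm lat})$ and $\xi_+=\max(\xi,\xi_{\rm lat})$. For all $t\ge0$,*

$$c\,\frac{\sigma^2\xi_-^2}{\sqrt{t+\xi_-}}\,e^{-Kt/\xi_+}\le C(t)\le K\frac{\sigma^2\xi_-^2}{\sqrt{t+\xi_-}}\,e^{-ct/\xi_+}.\tag{7}$$

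*At $J=J_c$, the relation $C(0)\asymp1/\xi$ holds under (4) alone.*

Equation (7) has the form of the latent term in Eq. (5) of Ref. [5], with $\xi$ in place of $\xi_{\rm spk}$. The extra assumption is empty for Gaussian input ($g=0$). At the doubly critical point we then obtain

$$C(t)\asymp\sigma^{2/5}\big(t+\sigma^{-4/5}\big)^{-1/2}.$$

The exponent $4/5$ has a heuristic explanation in the style of Ref. [7]. Critical input averaged over a length $L$ has size $\sigma L^{-1/2}$ and persists for a time $L^2$. It displaces the potentials by $\sigma L^{3/2}$, which lowers their gain by $\sigma^2L^3$. This loss equals the relaxation rate $L^{-2}$ when $L^2=\sigma^{-4/5}$.

That argument does not control a trial average, which could be dominated by rare, long periods of quiet input. Our proof represents the response by a killed random walk. It shows that the walk cannot be likely to survive under both a given input and a slightly shifted one, although the two inputs are statistically similar. The estimate is uniform in the past and can be iterated despite the long memory of the input. The use of a nearly undetectable shift follows Refs. [12,13].

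*Spiking noise and scaling collapses.—* A *steady state* of Eqs. (1) and (2) means a solution that is stationary in space and time, and in which future increments of $B$ are independent of the past.

**Theorem 3.** *Under (4), the response $R_M$ and rate covariance $C_M$ in any steady state of the spiking model satisfy*

$$\sup_{t\ge0}\big(|R_M(t)-R(t)|+|C_M(t)-C(t)|\big)\le K\xi M^{-1/2}.$$

One might try to restore the critical response by retuning $J$ and $\mathcal E$. The next result limits this possibility without taking the rate limit.

**Theorem 4.** *Let $g=0$, $r=r_c$, $\sigma>0$ and $M\ge1$, and let $J$ be arbitrary. Start the spiking network from $V=0$ at time $-t_0\le0$, with stationary input, and perturb it at time zero. For $t\ge1$ and all $\mathcal E,\mathcal E'$,*

$$|R(t;\mathcal E)-R(t;\mathcal E')|\le\frac K\sigma\sqrt{M(t+t_0)}\,|\mathcal E-\mathcal E'|+e^{-t}.\tag{8}$$

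*In particular, suppose $t_0\le t^{3/2}$ and $t^pR(t;\mathcal E_*+yt^{-q})\to F(y)$ as $t\to\infty$, with $q-p>3/4$. Then $F$ is constant.*

The collapse in Ref. [5] uses $p=(1+\eta_*)/2z_*$ and $q=(5-\eta_*)/2z_*$, so $q-p\approx0.97$. Under the conditions of Theorem 4, it cannot hold with a nonconstant scaling function at any coupling.

*Discussion.—* In the rate limit, a critical network with critical Gaussian input has a heavy-tailed covariance and an exponentially decaying response. This is the pattern that the response test attributes to purely latent criticality. With critical input, every network satisfying $0\le J_c-J\le\sigma^{4/5}$ in the range (4) has a coherence time of the same order. Additional trials do not extend the power law, because these statements concern the exact trial average.

Several questions remain. Theorem 3 has an additive error, so it does not determine the ultimate tail at fixed $M$. For $g>0$ we do not obtain the covariance at positive lags in the window $r-r_c<2g\sigma^2$. We also do not decide whether the driven network has a new critical point above $J_c$. For subcritical input we expect that it does, and that the cutoff reflects this shift. For critical Gaussian input, Theorem 4 restricts the exponents such a point could display.

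## End matter

*Critical point of the latent input.—* Put $m=r-6$. On a periodic cube, Eq. (2) has equilibrium density proportional to

$$\exp\Big\{-\sigma^{-2}\Big[\tfrac12\langle x,(m-\nabla^2)x\rangle+\tfrac g4\sum_ix_i^4\Big]\Big\}.$$

The susceptibility $\chi=\sum_j\mathbb Ex_0x_j$ decreases with $r$. Define $r_c$ as the infimum of the $r$ for which $\chi$ stays bounded as the cube grows. For $r>r_c$ we use an infinite-volume limit of these measures, and at $r_c$ a further limit as $r\downarrow r_c$. These measures are translation invariant, even, and invariant under Eq. (2), which has pathwise unique tempered solutions [14]. For $g=0$ we have $r_c=6$, and the critical measure is the massless free field.

We use two standard inequalities. The infrared bound [15] says that each nonzero Fourier mode has variance at most $\sigma^2/\lambda(k)$, where $\lambda(k)\asymp|k|^2$ is the symbol of $-\nabla^2$. The Griffiths and Lebowitz inequalities [16] place each four-point function between zero and the sum of its three pairings. For $r\ge r_c$ and $b_j\ge0$ they give

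$$\mathbb Ex_0^2\le0.26\,\sigma^2,\qquad\Big\|\sum_jb_jx_j\Big\|_{L^4}^2\le\sqrt3\,\sigma^2\langle b,(-\nabla^2)^{-1}b\rangle.\tag{9}$$

Integration by parts on the cube gives $m\chi+g\sum_j\mathbb Ex_0x_j^3=\sigma^2$. The sum lies between $0$ and $3\chi\,\mathbb Ex_0^2$. Hence $\chi\le\sigma^2/m$ when $m>0$, and $m+3g\,\mathbb Ex_0^2>0$ always. With (9), this yields

$$6-g\sigma^2\le r_c\le6.\tag{10}$$

## Supplemental Material

Throughout, $\gamma=1/\xi\le3/2$, and $\mathcal F_t$ is the history up to time $t$. Equations (5) and (10) imply $T\ge1$, $\sigma\le1/T$ and $|m|\le K/T$.

### Appendix A: Differences of solutions as a killed random walk

Set

$$h(v)=\min(v^2,1),\qquad\rho(v)=\min(v^2,|v|),\qquad a(v,v')=\frac{f(v)-f(v')}{v-v'},$$

with $a(v,v)=f'(v)$. Thus $1-a$ is the average of $G'(z)=\tanh^2(z/2)$ between $v$ and $v'$. On at least a quarter of that interval, $|z|\ge\frac12\max(|v|,|v'|)$. Also $-\log f'(z)=2\log\cosh(z/2)\le\rho(z)$. Consequently,

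$$1-a\asymp h(v)+h(v')\ge\tfrac12h(v-v'),\qquad0\le-\log a\le\rho(v)+\rho(v').\tag{A1}$$

Since $G'$ is even and increases with $|z|$,

$$|G(v)-G(v')|\ge2G(|v-v'|/2).\tag{A2}$$

We also have $|G(v)|\asymp\min(|v|^3,|v|)$. Separating $|v|\le\sqrt\gamma$ from its complement gives

$$\rho(v)\le\gamma+K\gamma^{-1/2}|G(v)|,\qquad|v|\le\sqrt\gamma+K\gamma^{-1/2}\rho(v).\tag{A3}$$

Let $V$ solve Eq. (3), and let $\tilde V$ solve it with an additional forcing $b$. With $a_i=a(V_i,\tilde V_i)$, the difference $u=\tilde V-V$ obeys

$$\dot u=\tfrac\kappa5\nabla^2(au)-\kappa(1-a)u-\epsilon u+b.\tag{A4}$$

The propagator of this equation is $U(t,s)=e^{-\epsilon(t-s)}U^0(t,s)$. Here $U^0(t,s)_{ij}$ is the transition probability from $j$ to $i$ of a walk that, at site $l$, jumps across each edge at rate $\kappa a_l/5$ and dies at rate $\kappa(1-a_l)$. In particular, Eq. (3) preserves order.

Let $X$ be the *free walk*, with rate $\kappa/5$ per edge and expectation $\mathsf E$. Its total jump rate $6\kappa/5$ is at least the killed walk's total rate of jumping or dying. Comparing path densities gives

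$$U^0(t,s)_{ij}\ge\mathsf E\Big[\mathbf 1_{X_t=i}\prod_{\rm jumps}a\;\Big|\;X_s=j\Big],\tag{A5}$$

where each factor is evaluated at the site and time of departure.

For translation-invariant fields with finite first moments, taking absolute values and expectations in (A4) cancels the transport terms:

$$\frac d{dt}\mathbb E|u_0|\le-\epsilon\,\mathbb E|u_0|-\kappa\,\mathbb E|G(\tilde V_0)-G(V_0)|+\mathbb E|b_0|.\tag{A6}$$

If $b=0$, then (A2) and the convexity of $G$ on $[0,\infty)$ give

$$\frac d{dt}\mathbb E|u_0|\le-\epsilon\,\mathbb E|u_0|-2\kappa\,G(\mathbb E|u_0|/2).\tag{A7}$$

Since $f$ is bounded and Lipschitz, solutions started from zero exist and have bounded first moments. By (A7) they converge in $L^1$ as the starting time tends to $-\infty$. The limit is the unique steady state of Eq. (3). Its law is even.

### Appendix B: The input forces the network to forget

Choose $K_0\ge1$ so that, for every $L\ge1$, the free walk stays in the cube of radius $K_0\sqrt L$ until time $4L$ with probability at least $3/4$. Fix a smooth function $0\le\psi\le1$, compactly supported in $\mathbb R^3\times(1,4)$ and equal to one on $[-K_0,K_0]^3\times[2,3]$. For a site $j$, define

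$$\delta_i(t)=\delta_*\,\psi\big((i-j)/\sqrt L,\;t/L\big).$$

**Lemma 1.** *Let $1\le L\le T$ and $|\delta_*|\le\sigma$. Conditionally on $\mathcal F_0$, the laws of $x$ and $x+\delta$ differ in total variation by at most $K|\delta_*|L^{1/4}/\sigma$. If $g=m=0$, this holds for all $L\ge1$ and all $\delta_*$.*

*Proof.* The field $x+\delta$ solves Eq. (2) with $B$ replaced by $B+(\sqrt2\sigma)^{-1}\int\zeta\,dt$, where

$$\zeta=\dot\delta-\nabla^2\delta+m\delta+g\big[(x+\delta)^3-x^3\big].$$

Brownian motion with an adapted drift has relative entropy, with respect to Wiener measure, at most half the expected integral of the squared drift [17].

The first three terms of $\zeta$ are bounded by $K|\delta_*|/L$. For the last, suppose $g>0$ and put $y_i(t)=\mathbb E[x_i(t)^4\mid\mathcal F_0]$. Itô's formula, the inequality $4x_i^3(x_l-x_i)\le x_l^4-x_i^4$, and Jensen's inequality give

$$\dot y\le\nabla^2y+4|m|y+12\sigma^2y^{1/2}-4gy^{3/2}.$$

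The function $g^{-2}(t^{-1}+2|m|+\sqrt{6g}\,\sigma)^2$ is a supersolution that is infinite at $t=0$. Comparison gives $g^2y_i(t)\le K/L^2$ for $t\ge L$, whatever the initial state. Also $g\delta_*^2\le K/L$.

Hence $\mathbb E[\zeta_i(t)^2\mid\mathcal F_0]\le K\delta_*^2/L^2$, and $\zeta$ is supported on a space-time volume at most $KL^{5/2}$. The relative entropy is at most $K\delta_*^2L^{1/2}/\sigma^2$. Pinsker's inequality completes the proof. ∎

**Lemma 2.** *Let $V$ be an adapted solution of Eq. (3) from time $s$ onward, let $\tilde V$ be any adapted field, and form $U$ with $a=a(V,\tilde V)$. For every $j$ and $t\ge s$,*

$$\mathbb E\Big[\sum_iU(t,s)_{ij}\;\Big|\;\mathcal F_s\Big]\le Ke^{-c(t-s)/\xi}.$$

*Proof.* Put $\theta=\sigma^2T^{5/2}\le1$. If $\epsilon\ge\theta/T$, the factor $e^{-\epsilon(t-s)}$ suffices. We therefore assume $\epsilon T\le\theta$, so that $\theta/T\ge1/(2\xi)$.

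We show that the walk with kernel $U^0$, started at any site $j$, dies within time $4T$ with conditional probability at least $c\theta$. Iteration then proves the lemma. Take the starting time to be zero. The fields are held fixed in the first two steps.

*Step 1: reduction to the free walk.* Define

$$D(V)=\mathsf E\Big[1-\exp\Big(-\int_0^{4T}h\big(V_{X_t}(t)\big)\,dt\Big)\;\Big|\;X_0=j\Big].$$

Place marks along the free walk at rate $\kappa(1-a)$, and flag each of its jumps with probability $1-a$. Until the first mark or flag, the killed walk can follow $X$. It dies at a mark and refuses a flagged jump.

Let $\pi(a)$ be the probability that a mark occurs before time $4T$ and before any flag. The death probability is at least $\pi(a)$. Flags occur at exactly $6/5$ times the rate of marks. The probability of any mark or flag is therefore $\frac{11}5\pi(a)$, and the probability of any mark lies between $\pi(a)$ and $\frac{11}5\pi(a)$. By (A1) and the concavity of $1-e^{-z}$,

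$$\pi\big(a(V,\tilde V)\big)\asymp D(V)+D(\tilde V).\tag{B1}$$

*Step 2: two nearby inputs cannot both be quiet.* Take $L=T$ and $\delta_*=c_0\sigma T^{-1/4}$, with $c_0\le1$ small enough that the distance in Lemma 1 is at most $1/2$. Let $V'$ start from $V(0)$ and be driven by $x+\delta$. We claim that, for every input path,

$$D(V)+D(V')\ge c\theta.\tag{B2}$$

Use the marks and flags of $a'=a(V,V')$, and write $U'$ for the corresponding propagator. If $\pi(a')\ge1/10$, the claim follows from (B1).

Otherwise, let $\Lambda$ be the cube of radius $K_0\sqrt T$ about $j$. Let $\mathcal A$ be the event that $X$ stays in $\Lambda$ and receives no mark or flag until time $4T$. Then $\mathsf P(\mathcal A)\ge1-0.25-0.22>1/2$. Put $q_i(t)=\mathsf P(\mathcal A,X_t=i)$.

After time $2T$ the free heat kernel is at most $KT^{-3/2}$. For $2T\le s\le3T\le t\le4T$, the Markov property at time $s$ and the bound $\epsilon T\le1$ give

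$$q(t)\le KT^{-3/2}\,U'(t,s)\mathbf 1_\Lambda.$$

By (A4), for $3T\le t\le4T$,

$$V'(t)-V(t)=\int_0^tU'(t,s)\,\delta(s)\,ds\ge c\,\delta_*T^{5/2}q(t).$$

The last expression is bounded by a constant, because $q_i\le KT^{-3/2}$ and $\delta_*T\le1$. Thus (A1) gives $1-a_i'\ge c\,\delta_*^2T^5q_i^2$. Hölder's inequality gives $\sum_iq_i^3\ge1/(8|\Lambda|^2)\ge cT^{-3}$. Therefore

$$\pi(a')\ge\kappa\int_{3T}^{4T}\sum_iq_i(1-a_i')\,dt\ge c\,\delta_*^2T^3\ge c\theta.$$

Together with (B1), this proves (B2).

*Step 3: averaging over the input.* Given $\mathcal F_0$, the variables $D(V)$ and $D(V')$ are the same functional evaluated at $x$ and at $x+\delta$. By (B2), their probabilities of being at least $c\theta/2$ sum to at least one. By Lemma 1, these probabilities differ by at most $1/2$. Each is therefore at least $1/4$, and

$$\mathbb E[D(V)\mid\mathcal F_0]\ge c\theta.\tag{B3}$$

Step 1 now gives the required death probability. ∎

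### Appendix C: Steady-state fluctuations and the response function

Consider a linear system with Fourier modes $dx=-\alpha(k)x\,dt+\sqrt2\sigma\,dB$ and $\dot Z=-\beta(k)Z+x$. The stationary autocovariance of $Z$ at one site is

$$I_{\alpha,\beta}(t)=\int_{[-\pi,\pi]^3}\frac{d^3k}{(2\pi)^3}\,\frac{\sigma^2}{\alpha\beta(\alpha+\beta)}\,\frac{\alpha e^{-\beta t}-\beta e^{-\alpha t}}{\alpha-\beta}.\tag{C1}$$

When $m>0$, or when $g=m=0$, the stationary input is a functional of $B$. Its derivative with respect to the noise at $(j,s)$ is $\sqrt2\sigma P(t,s)_{ij}$. Here $P$ is the propagator of $\nabla^2-m-3gx^2$, so entrywise

$$0\le P(t,s)\le e^{(t-s)(\nabla^2-m)}.\tag{C2}$$

**Lemma 3.** *In the steady state, $\mathbb E\rho(V_0)\le K\gamma$ and $\mathbb E|V_0|\le K\sqrt\gamma$.*

*Proof.* Define

$$Z(t)=\int_0^\infty e^{s(\kappa\nabla^2/5-\gamma)}\,x(t-s)\,ds.$$

We first show that $\|Z_0\|_{L^4}\le K\sqrt\gamma$.

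If $r-r_c\le2(g+1)\sigma^{4/5}$, then $\gamma\ge c\sigma^{4/5}$. Equation (9) and Minkowski's inequality give

$$\|Z_0\|_{L^4}\le K\sigma\int_0^\infty e^{-\gamma s}s^{-1/4}\,ds\le K\sigma\gamma^{-3/4}\le K\sqrt\gamma.$$

Otherwise $m\ge1/(2T)$, by (10). By (C2), the centered variable $Z_0$ is a Lipschitz functional of the noise. Its squared Lipschitz constant is at most

$$I_{\lambda+m,\;\kappa\lambda/5+\gamma}(0)\le K\sigma^2\int\frac{d^3k}{|k|^2(|k|^2+m)^2}\le K\sigma^2m^{-3/2}\le K\gamma.$$

Gaussian concentration gives the fourth-moment bound in this case too.

The field $Z$ solves Eq. (3) with the additional forcing

$$b=\kappa(1+\nabla^2/5)G(Z)-(\gamma-\epsilon)Z,\qquad\mathbb E|b_0|\le K\gamma^{3/2}.$$

The pair $(V,Z)$ is stationary, so (A6) gives $\mathbb E|G(V_0)|\le K\gamma^{3/2}$. Both claims now follow from (A3). ∎

**Proof of Theorem 1.** Without input, the positively perturbed state is uniform. Its value $v(t)$ solves $\dot v=-\kappa G(v)-\epsilon v$ with $v(0)=\Delta V$. Since $G(v)\asymp v^3$ on $[0,\Delta V]$,

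$$c(1+t)^{-1/2}e^{-\epsilon t}\le v(t)\le K(1+t)^{-1/2}.\tag{C3}$$

*Upper bound.* Take $u=V^+-V^-\ge0$. Equation (A7) gives $\mathbb Eu_0(t)\le2v(t)$. By translation invariance and Lemma 2,

$$4R(t)\le\mathbb Eu_0(t)=\mathbb E\Big[u_0(t/2)\sum_iU(t,t/2)_{i0}\Big]\le Kv(t/2)\,e^{-ct/\xi}.$$

*Early times.* From now on take $u=V^+-V\ge0$, and put $z=u-v$. The field $W=V+v$ solves Eq. (3) with the additional forcing $\kappa(1+\nabla^2/5)H$, where

$$H=G(V+v)-G(V)-G(v).$$

Since $|G''(s)|\le K\min(|s|,1)$, we have $|H|\le K(v^2|V|+v\rho(V))$. By Lemma 3, $\mathbb E|H_0|\le Kv^2\sqrt\gamma$ as long as $v\ge\sqrt\gamma$.

At any site where $|V|\le v/2$ or $|z|\ge v$, (A1) gives $1-a(V^+,W)\ge cv^2$. At every other site, $|z|\le2|V|$. In both cases,

$$|G(V^+)-G(W)|\ge cv^2\big(|z|-2|V|\big).$$

Thus (A6) yields $\frac d{dt}\mathbb E|z_0|\le v^2\big(K\sqrt\gamma-c\,\mathbb E|z_0|\big)$. Since $z(0)=0$, there is a constant $K_1\ge1$ such that

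$$\mathbb E|u_0(t)-v(t)|\le K_1\sqrt\gamma\qquad\text{while }v(t)\ge\sqrt\gamma.\tag{C4}$$

Together with Lemma 3 and symmetry, this proves $|R-R^0|\le K\sqrt\gamma$ at those times. At later times both responses lie in $[0,v/2]$, so the same bound holds.

*Lower bound.* Let $t_1$ be the first time at which $v\le4K_1\sqrt\gamma$, and put $s=\min(t,t_1)$. By (C4), or trivially if $s=0$,

$$\mathbb P\big(u_0(s)\ge v(s)/2\big)\ge1/2.$$

We also have $\mathbb Eu_0(t_1)\le K\sqrt\gamma$. Equations (A6) and (A2) then give $\int_{t_1}^\infty\mathbb E\,G(u_0/2)\,dt'\le K\sqrt\gamma$. For $a=a(V,V^+)$, it follows from (A1), (A3) and Lemma 3 that

$$\int_s^t\mathbb E|\log a_0|\,dt'\le K(1+\gamma t).$$

Moreover, $\mathbb E|\log a_0(t)|\le K$, because $V$ and $V^+$ have bounded first moments.

Run an independent free walk backward from $(0,t)$, and set

$$S=-\log a_0(t)-\sum_{\text{jumps in }[s,t]}\log a.$$

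Averaging over both the walk and the input gives $\mathbb ES\le K(1+\gamma t)$. With probability at least $1/4$, both $S\le4K(1+\gamma t)$ and $u_{X_s}(s)\ge v(s)/2$. By (A5) and the reversibility of the free walk,

$$4R(t)\ge\mathbb E[a_0(t)u_0(t)]\ge e^{-\epsilon t}\,\mathbb E\big[u_{X_s}(s)e^{-S}\big]\ge c\,v(t)\,e^{-K\gamma t}.$$

Equation (C3) completes the proof. ∎

### Appendix D: Derivation of the covariance bounds

At $J=J_c$, symmetry gives $C(0)\asymp\mathbb Eh(V_0)$. Lemma 3 bounds this above by $K\gamma$. Equation (B3) gives $4T\,\mathbb Eh(V_0)\ge\mathbb ED(V)\ge c\theta$, which is the matching lower bound. This proves the last statement of Theorem 2.

Now assume $r-r_c\ge2g\sigma^2$. By (10),

$$\frac1{2\xi_{\rm lat}}\le m\le m+g\sigma^2\le\frac3{2\xi_{\rm lat}}.$$

Take $a=f'(V)$ and $F_t=\phi(V_0(t))$. The derivative with respect to the noise is

$$\partial_{j,s}F_t=\frac{\sqrt2\,\sigma}4\,a_0(t)\int_s^t\big[U(t,s')P(s',s)\big]_{0j}\,ds'.\tag{D1}$$

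To justify this, differentiate solutions started at a finite time. The square-integrable bound (D3) below holds uniformly in the starting time, so the formula passes to the steady state.

We use the Gaussian covariance identity for functionals with square-integrable derivatives [18]:

$$C(t)=\int_0^1d\vartheta\;\mathbb E\sum_j\int\partial_{j,s}F_0(B)\;\partial_{j,s}F_t(B^\vartheta)\,ds.\tag{D2}$$

Here $B^\vartheta=\vartheta B+\sqrt{1-\vartheta^2}\,\tilde B$, and $\tilde B$ is an independent copy of $B$.

*Lower bound.* Insert (A5) for each $U$ in (D2), and the Feynman–Kac formula for each $P$. All terms are nonnegative. For fixed paths, the random weight is a product of factors $a$ and $\exp(-3g\int x^2\,ds)$.

Both copies of the system are stationary, with $\mathbb E|\log a|\le K\gamma$ and $3g\,\mathbb Ex^2\le g\sigma^2$. By Jensen's inequality we may replace every $a$ by $\omega=e^{-K\gamma}$ and every $3gx^2$ by $g\sigma^2$, regardless of the dependence between the copies. Summing over the paths gives $C(t)\ge(\omega^2/16)\,I_{\alpha,\beta}(t)$, with

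$$\alpha=\lambda+m+g\sigma^2,\qquad\beta=\tfrac{\kappa\omega}5\lambda+\epsilon+\tfrac{6\kappa}5(1-\omega).$$

The last fraction in (C1) is at least $e^{-\min(\alpha,\beta)t}$. Restrict the integral to

$$|k|^2\le k_0^2:=(t+\xi_-)^{-1}+\xi_+^{-1}.$$

There $\min(\alpha,\beta)\le Kk_0^2$ and $\max(\alpha,\beta)\le K/\xi_-$. Hence $C(t)\ge c\sigma^2\xi_-^2k_0e^{-Kk_0^2t}$, which implies the lower bound in (7).

*Two deterministic estimates.* Write (A4), with $b=0$, as

$$\dot u=\kappa[-u+A(au)]-\epsilon u,\qquad A=(w-1)/5.$$

Suppose $u\ge0$ is summable. Young's inequality gives

$$u_i\Big(\sum_{l\sim i}u_l^5-u_i^5\Big)\le\frac56\sum_{l\sim i}u_l^6.$$

Multiplying by $a_i\in[0,1]$ and summing shows that $\langle u^5,A(au)\rangle\le\|u\|_6^6$. Thus $\|u\|_6$ does not increase.

Next put $y=au$, so that $\langle y,u-y\rangle\ge0$. Adding this quantity, a device familiar from contraction theory [19], gives

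$$\langle u,-u+Ay\rangle\le-\|u\|_2^2+\tfrac14\|(1+A)u\|_2^2=-\tfrac14\langle u,(1-A)(3+A)u\rangle.$$

Since $1-A=-\nabla^2/5$ and $3+A\ge8/5$, we obtain $\frac d{dt}\|u\|_2^2\le-c\langle u,-\nabla^2u\rangle$. The norm $\|u\|_1$ does not increase. The Nash inequality [20] on $\mathbb Z^3$,

$$\|u\|_2^{10/3}\le K\langle u,-\nabla^2u\rangle\,\|u\|_1^{4/3},$$

then yields $\|U(t,s)u\|_2\le K(1+t-s)^{-3/4}\|u\|_1$.

*Upper bound.* Let $p_s=e^{s\nabla^2}\mathbf 1_{\{0\}}$. For $0\le\ell\le s$ we claim that

$$\big(\mathbb E\|U(0,-\ell)\,p_{s-\ell}\|_2^2\big)^{1/2}\le K(1+s)^{-3/4}e^{-c\ell/\xi}.$$

For $\ell\le s/2$, use $\|u\|_2\le\|u\|_1^{2/5}\|u\|_6^{3/5}$, the bound $\|p_{s-\ell}\|_6\le K(1+s)^{-5/4}$, and Lemma 2. For $\ell\ge s/2$, use Lemma 2 on the first half of $[-\ell,0]$ and the Nash estimate on the second half.

Put $\Gamma(s)^2=\mathbb E\sum_j(\partial_{j,-s}F_0)^2$. Translation invariance exchanges the sum over sources for a sum over targets. Equations (D1) and (C2), with Minkowski's inequality, then give

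$$\Gamma(s)\le K\sigma(1+s)^{-3/4}\int_0^se^{-c\ell/\xi-m(s-\ell)}\,d\ell\le K\sigma\,\xi_-(s+\xi_-)^{-3/4}e^{-cs/\xi_+}.\tag{D3}$$

Applying Cauchy–Schwarz in (D2),

$$C(t)\le\int_0^\infty\Gamma(s)\Gamma(s+t)\,ds\le K\sigma^2\xi_-^2(t+\xi_-)^{-1/2}e^{-ct/\xi_+}.$$

This proves Theorem 2. ∎

### Appendix E: The spiking network

**Proof of Theorem 3.** Let $V^M$ denote the potentials of the spiking network, and define

$$Q(t)=\frac JM(w-1)\int_{-\infty}^te^{-(t-s)}\big[dn-M\phi(V^M)\,ds\big].$$

The martingale isometry gives $\mathbb EQ_0^2\le K/M$. The field $\tilde V=V^M-Q$ solves Eq. (3) with the additional forcing

$$b=J(w-1)\big[\phi(\tilde V+Q)-\phi(\tilde V)\big],\qquad\mathbb E|b_0|\le KM^{-1/2}.$$

Compare it with the rate solution driven by the same input. Duhamel's formula for (A4), translation invariance and Lemma 2 give

$$\mathbb E|u_0(t)|\le Ke^{-c(t-s)/\xi}\,\mathbb E|u_0(s)|+K\xi M^{-1/2}.$$

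Letting $s\to-\infty$ bounds the difference between the steady states. The perturbation leaves this difference unchanged, so a second application, with $s=0$, bounds it at all later times. The theorem follows because $\phi$ is bounded and Lipschitz. ∎

**Proof of Theorem 4.** Construct the spikes by thinning independent Poisson processes of rate $M$. Input at distance at least $n$ can affect $V_0^\pm(t)$ only through a time-ordered chain of $n$ candidate spikes at successively neighboring sites. For $n=\lceil40M(t+t_0)\rceil$, the expected number of such chains is at most

$$\frac{[6M(t+t_0)]^n}{n!}\le2^{-n}.$$

Up to an error $2^{1-n}$, the response therefore equals $\mathbb E\,\Phi(\mathcal E+x)$. Here $\Phi$ is a fixed functional with $|\Phi|\le1$ that depends only on the total drive in $[-n,n]^3\times[-t_0,t]$.

Apply Lemma 1 with $g=m=0$, $L=n^2$ and $\delta_*=\mathcal E'-\mathcal E$, translating time so that $\delta=\delta_*$ throughout this region. The two expectations differ by at most $K|\mathcal E'-\mathcal E|\sqrt n/\sigma$, which proves (8).

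If $t_0\le t^{3/2}$, the rescaled responses at any two fixed values of $y$ differ by $O(t^{p-q+3/4})$. This tends to zero when $q-p>3/4$, so $F$ is constant. ∎
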